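# UNIQUENESS THRESHOLDS FOR OPTIMAL CONTROL PROBLEMS ON STRATIFIED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hamilton-Jacobi equation of a discounted control problem on a finite $\mathcal C^2$ stratification of $\mathbb R^N$, under the structural hypotheses of Bressan and Hong and with no controllability assumption. A continuous lower solution of moderate growth lies below a continuous non-negative upper solution provided that, near each point of a lower dimensional stratum, one of the two is regular enough along that stratum. For polyhedral velocity sets it suffices that the modulus of continuity $\omega$ of the lower solution satisfy $\int_0^1 dh/\omega(h^2)=\infty$, or that the modulus of the upper solution be $o(\sqrt r)$. The integral condition is optimal: whenever it fails, there is a problem in $\mathbb R^3$ with one flat interface and two solutions in the corresponding class. For curved velocity sets the threshold depends on their order of contact with the strata. An example, whose strata have infinitely many components, shows that the Hölder exponent $1/2$ can then be insufficient.

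## 1. Introduction.

When the dynamics of a control system jumps across lower dimensional manifolds, the usual viscosity inequalities no longer single out the value function. Bressan and Hong [8] added a tangential inequality on each manifold, and addressed uniqueness within a class of $1/2$-Hölder functions. Later work has traded this a priori regularity for controllability near the interfaces. Here we assume no controllability, and ask how much regularity is really needed.

Let
$$\mathbb R^N=\mathcal M_1\cup\dots\cup\mathcal M_M$$
be a partition into embedded $\mathcal C^2$ submanifolds, not necessarily connected, such that $\mathcal M_j\cap\overline{\mathcal M}_k\ne\emptyset$ implies $\mathcal M_j\subset\overline{\mathcal M}_k$. We write $T_x$ for the tangent space at $x$ to the stratum through $x$, and $\mathcal S$ for the union of the strata of dimension $1,\dots,N-1$. Given $\beta>0$, the value function is
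$$V(\bar x)\doteq\inf\left\{\int_0^\infty e^{-\beta t}\ell(x,\alpha)\,dt\ ;\ \ \dot x=f(x,\alpha),\ \ x(0)=\bar x\right\}.$$
At times when $x(t)\in\mathcal M_i$ it is understood that $\alpha(t)\in A_i$, $f=f_i$ and $\ell=\ell_i$.

**(H1)** Each $A_i$ is compact and nonempty. The map $f_i:\mathcal M_i\times A_i\to\mathbb R^N$ is continuous, tangent to $\mathcal M_i$, and Lipschitz in $x$ uniformly in $a$. The cost $\ell_i\ge0$ is uniformly continuous on bounded subsets of $\mathcal M_i\times A_i$.

These maps extend continuously to $\overline{\mathcal M}_i\times A_i$. Set
$$\widehat F_i(x)\doteq\{(f_i(x,a),\eta)\,;\ a\in A_i,\ \eta\ge\ell_i(x,a)\},\qquad G(x)\doteq\mathrm{co}\bigcup_{i:\ x\in\overline{\mathcal M}_i}\widehat F_i(x).\tag{1}$$
Then $G$ is the closed convex regularization used in [8], and we keep the hypothesis made there.

**(H2)** If $x\in\mathcal M_i$, then $\{(y,\eta)\in G(x)\,;\ y\in T_x\}=\widehat F_i(x)$.

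**The equation and its uniqueness classes.** We consider continuous solutions, in the stratified sense recalled in Section 2, of
$$\beta u(x)+\sup_{(y,\eta)\in G(x)}\{-y\cdot Du(x)-\eta\}=0.\tag{2}$$
Theorem 3 of [8] asserts that $u\le V$ for every lower solution $u$ of moderate growth which is $1/2$-Hölder on $\mathbb R^N$ and, on each stratum, locally Lipschitz off countably many submanifolds of smaller dimension. The costs there are Lipschitz.

The right condition turns out to depend on an *order of contact* $\theta\in[0,1]$, which measures how far a nearly tangent velocity can be from an admissible tangent one. One has $\theta=1$ whenever the velocity sets are polytopes, for instance for control-affine systems with controls in a box. Under (H1), (H2) and a growth condition on $u$, we prove the following.

- If the order of contact is $\theta>0$, then $u\le V$ as soon as the restrictions of $u$ to the strata in $\mathcal S$ have local moduli of continuity $\omega$ with
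$$\int_0^1\frac{dh}{\omega(h^{1+\theta})}=\infty.\tag{3}$$
For $\theta=1$ this allows $\omega(r)=\sqrt r\,\log(1/r)$. No differentiability is needed, and on the open strata continuity is enough. The order of contact plays no role if these restrictions are Lipschitz, or if the interfaces are disjoint closed hypersurfaces and $u$ is $1/2$-Hölder.

- The regularity may instead be placed on a non-negative upper solution. In particular, let $\theta=1$ and let $V$ be continuous, with local modulus $o(\sqrt r)$ on the strata in $\mathcal S$. Then $V$ is unique among *all* continuous non-negative solutions satisfying the growth condition.

Two constructions show that these results are sharp.

- For $\theta=1$, uniqueness can fail for every modulus violating (3). This happens with one flat interface in $\mathbb R^3$, and with solutions that are Hölder continuous of any prescribed exponent below $1/2$.

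- For $0<\theta<1$, the inequality $u\le V$ can fail for every Hölder exponent below $1/(1+\theta)$. This example uses strata with infinitely many components.

The second construction shows that [8, Theorem 3], as stated, needs a further hypothesis. Its proof uses a linear estimate, numbered (57) there, which plays the role of contact of order one and does not follow from (H1)-(H2). When the order of contact is one, our Theorem 1 contains that theorem.

We now compare with the later literature. Barles, Briani and Chasseigne [3, 4] treated two domains under controllability assumptions. Barles and Chasseigne [5, 6] proved comparison for semicontinuous solutions on locally flattenable stratifications, assuming normal controllability. The results of [10, 11, 13, 14] also use controllability hypotheses at the interfaces; solutions with Lipschitz restrictions to the interfaces appear in [10]. We do not treat semicontinuous solutions. Our results concern the case these works leave out, and the first construction shows that controllability cannot simply be dropped from such theorems, even for Hölder solutions.

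Several ideas are borrowed. The induction on the strata, and the replacement of short excursions by tangential motions, come from [8]. The alternative between leaving a stratum and returning to it at once is used as in [3, 5]. Lemma 3 is in the spirit of the estimates of Besicovitch and Taylor [7] on complementary intervals. The counterexamples are modelled on the classical non-uniqueness of flows for a scalar field vanishing on a Cantor set; see [9].

Section 2 collects definitions and known facts. Section 3 contains the comparison theorems, and Section 4 the counterexamples.

## 2. Solutions, arcs and order of contact.

### 2.1. Stratified solutions.

**Definition 1.** A continuous function $v$ is an **upper solution** of (2) if, whenever $\varphi\in\mathcal C^1$ and $v-\varphi$ has a local minimum at $x$,
$$\beta v(x)+\sup_{(y,\eta)\in G(x)}\{-y\cdot D\varphi(x)-\eta\}\ge0.$$
A continuous function $u$ is a **lower solution** if, whenever $\varphi\in\mathcal C^1$ and $(u-\varphi)|_{\mathcal M_i}$ has a local maximum at $x$,
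$$\beta u(x)+\max_{a\in A_i}\{-f_i(x,a)\cdot D\varphi(x)-\ell_i(x,a)\}\le0.$$
A **solution** has both properties.

In [8] the second inequality is printed with a supremum over $G(x)$. The normal derivatives of $\varphi$ are arbitrary, so only tangent velocities can be meant. This is how the definition is used in [8] and in [5].

Our growth condition is the following. It holds if $u$ is bounded, and more generally under hypothesis (H4) of [8].

**(G)** Along every trajectory, $e^{-\beta t}u(x(t))\to0$ as $t\to\infty$.

Fix a continuous function $K^\dagger(x)$ which dominates all the costs, and let
$$\Gamma(x)\doteq\{(y,\eta)\in G(x)\,;\ \eta\le K^\dagger(x)\}.$$
This multifunction is upper semicontinuous, with nonempty compact convex values. An **arc** is a pair $(x(\cdot),\eta(\cdot))$, with $x$ absolutely continuous and $\eta$ measurable, such that $(\dot x,\eta)\in\Gamma(x)$ a.e. Along an arc we put
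$$\Phi_w(t)\doteq e^{-\beta t}w(x(t))+\int_0^te^{-\beta\tau}\eta(\tau)\,d\tau .$$

A trajectory together with its running cost is an arc. Conversely, by (H2), each arc admits a measurable control with $\dot x=f(x,\alpha)$ and $\ell(x,\alpha)\le\eta$ a.e. [8, Section 2]. On a bounded time interval, a sequence of arcs with a common initial point has a subsequence converging to an arc, uniformly in $x$ and weakly in $\eta$ [1]. We shall use three known facts.

**(F1)** If $u$ is a lower solution, then $\Phi_u$ is nondecreasing along every arc contained in one stratum. In local charts, this is the suboptimality principle for Bellman equations with Lipschitz dynamics [2, Chapter III].

**(F2)** If $v$ is an upper solution, then from each point there starts an arc with $\Phi_v(t)\le\Phi_v(0)$ for all $t\ge0$. Hence $V\le v$ if $v\ge0$ [8, Theorem 2 and its proof].

**(F3)** If $V$ is finite and continuous, it is a solution [8, Proposition 1].

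### 2.2. The order of contact.

**Definition 2.** Fix $\theta\in[0,1]$. We call $x\in\mathcal M_j$ an **$(\varepsilon,c)$-point** if, for each $(y,\eta)\in G(x)$ with $d(y,T_x)\le1/c$, there is $a\in A_j$ such that
$$|f_j(x,a)-y|\le\min\{\varepsilon,\ c\,d(y,T_x)^\theta\},\qquad \ell_j(x,a)\le\eta+\varepsilon .$$
Here $0^0=1$. The point $x$ has **contact of order $\theta$** if, for every $\varepsilon>0$, it is an $(\varepsilon,c)$-point for some integer $c\geq 1$.

No uniformity in $x$ is required.

**Lemma 1.** *Assume (H1), (H2). Every point has contact of order $0$. A point $x$ has contact of order $1$ in each of the following cases.*

(a) *The sets $f_i(x,A_i)$ with $x\in\overline{\mathcal M}_i$ are polytopes.*

(b) *The normal components of the velocities in $G(x)$ cover a neighborhood of $0$ in $T_x^\perp$.*

*Proof.* Lowering $\eta$, it suffices to consider $(y,\eta)\in\Gamma(x)$. By compactness and (H2), any sequence in $\Gamma(x)$ with $d(y_n,T_x)\to0$ has a subsequence converging to a point of $\widehat F_j(x)$. This gives order $0$.

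In case (a), the projection $P$ of $G(x)$ on $\mathbb R^N$ is a polytope. By Hoffman's bound [12], for each $y\in P$ there is $y'\in P\cap T_x$ with $|y-y'|\le C\,d(y,T_x)$. The function $y\mapsto\min\{\eta\,;\,(y,\eta)\in G(x)\}$ is finite, convex and lower semicontinuous on a polytope, hence uniformly continuous [15, Theorem 10.2]. It remains to apply (H2) to $y'$.

In case (b), let $n\ne0$ be the normal component of $y$. For a fixed $r>0$, some element of $\Gamma(x)$ has normal component $-rn/|n|$. Its convex combination with $(y,\eta)$, in which it has weight $|n|/(r+|n|)$, is tangent and lies within $C|n|$ of $(y,\eta)$. We conclude again by (H2). □

## 3. Comparison and uniqueness.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ which vanishes only at $0$. We say that $u$ is **lower regular** at $\bar x\in\mathcal M_j$ if one of the following holds in some neighborhood $B$ of $\bar x$.

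**(L1)** $u$ is Lipschitz on $\mathcal M_j\cap B$.

**(L2)** For some $\theta\in\,]0,1]$, all points of $\mathcal M_j\cap B$ have contact of order $\theta$, and on $\mathcal M_j\cap B$ the function $u$ has a modulus satisfying (3).

**(L3)** $\dim\mathcal M_j=N-1$, no other stratum of dimension $<N$ meets $B$, and $u$ is $1/2$-Hölder on $B$.

We say that $v$ is **upper regular** at $\bar x$ if one of the following holds in some neighborhood $B$.

**(U1)** $v$ is Lipschitz on $\mathcal M_j\cap B$.

**(U2)** For some $\theta\in\,]0,1]$, the point $\bar x$ has contact of order $\theta$, and on $\mathcal M_j\cap B$ the function $v$ has a modulus which is $o(r^{1/(1+\theta)})$.

Throughout this section (H1) and (H2) are in force.

### 3.1. Arcs that return infinitely often to a stratum.

Fix $\bar x\in\mathcal M_j$. After a $\mathcal C^2$ change of coordinates we have $\bar x=0$ and $\mathcal M_j\cap B=T\cap B$, where $T$ is a subspace and $B$ is an open ball centered at $0$. Locally, such a change preserves (H1), (H2), the order of contact, and moduli up to constant factors. We take $B$ so small that every stratum meeting it has $\bar x$, hence all of $\mathcal M_j$, in its closure. Let $B'$ be the concentric ball of half the radius.

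On $B$, let $L$ be a Lipschitz constant for the $f_i$, let $\mu$ be a modulus for the $\ell_i$, and let $\Lambda$ bound the elements of $\Gamma$. Take $x\in B$, $x_0\in\mathcal M_j\cap B$ and $(y',\eta')\in G(x)$. By (1), there is $(y,\eta)\in G(x_0)$ with
$$|y-y'|\le L|x-x_0|,\qquad\eta\le\eta'+\mu(|x-x_0|).\tag{4}$$

**Lemma 2.** *Given $\theta,\varepsilon,c$, there are $l_0,C>0$ with the following property. Consider an arc in $B'$, defined on $[s,s+l]$ with $0<l\le l_0$, whose endpoints lie on $\mathcal M_j$. Let $(\bar y,\bar\eta)$ be the mean of $(\dot x,\eta)$. Suppose that some $(\varepsilon,c)$-point $x_0\in\mathcal M_j\cap B$ satisfies $|x_0-x(s)|\le l$. Then there is $a\in A_j$ such that*
$$|f_j(x',a)-\bar y|\le\min\{2\varepsilon,\ Cl^\theta\},\qquad\ell_j(x',a)\le\bar\eta+2\varepsilon$$
*for all $x'\in\mathcal M_j\cap B$ with $|x'-x(s)|\le\Lambda l$.*

*Proof.* Put $r=(\Lambda+1)l$. Averaging (4) and using the convexity of $G(x_0)$, we find $(y,\eta)\in G(x_0)$ with $|y-\bar y|\le Lr$ and $\eta\le\bar\eta+\mu(r)$. Since $\bar y\in T$, we have $d(y,T)\le Lr\le1/c$ for small $l_0$. Take the control $a$ given by Definition 2. Replacing $x_0,y,\eta$ by $x',\bar y,\bar\eta$ adds at most $2Lr$ to the first error and $2\mu(r)$ to the second. □

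The next lemma is where (3) enters.

**Lemma 3.** *Let $\theta>0$ and let the modulus $\omega$ satisfy (3). If $l_1\ge l_2\ge\dots>0$ and $\sum l_k<\infty$, then*
$$\liminf_{n\to\infty}\ n\,\omega\Big(\frac1n\sum_{k\ge n}l_k^{1+\theta}\Big)=0 .$$

*Proof.* Put $\sigma=1+\theta$ and $\tau_m=\big(2^{-m}\sum_{k\ge2^m}l_k^\sigma\big)^{1/\sigma}$, so that $\tau_m\downarrow0$. Grouping the terms dyadically gives $\tau_m\le\sum_{i\ge m}2^{(i-m)/\sigma}\,l_{2^i}$. Since $\sigma>1$,
$$\sum_m2^m\tau_m\le\sum_i2^il_{2^i}\sum_{m\le i}2^{-(i-m)(1-1/\sigma)}<\infty .$$
If the conclusion fails, there is $\delta>0$ with $\omega(\tau_m^\sigma)\ge\delta2^{-m}$ for all large $m$. Then
$$\int_{\tau_{m+1}}^{\tau_m}\frac{dh}{\omega(h^\sigma)}\le\frac{2^{m+1}\tau_m}{\delta},$$
and summing over $m$ contradicts (3). □

**Proposition 1.** *Let $u$ be a lower solution and let $\bar x\in\mathcal M_j$. Assume that $\bar x\notin\mathcal S$ or that $u$ is lower regular at $\bar x$, and let $B$ be small enough. Consider an arc in $B'$ such that $\Phi_u$ is nondecreasing on every time interval during which $x(t)\notin\mathcal M_j$. Then $\Phi_u$ is nondecreasing along the whole arc.*

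*Proof.* If $\mathcal M_j$ is open, this is (F1). If it has dimension $0$, then (L1) holds trivially. Steps 1-3 treat (L1), with $\theta=0$, and (L2). Step 4 treats (L3).

**1.** (A category argument). Fix $\varepsilon>0$ and put $\psi(t)=\Phi_u(t)+\kappa\varepsilon t$. Here $\kappa=4+4\,\mathrm{Lip}(u|_{\mathcal M_j\cap B})$ under (L1), and $\kappa=4$ under (L2). It suffices to show that $\psi$ is nondecreasing.

Let $Z$ be the set of interior times having no neighborhood on which $\psi$ is nondecreasing. It is relatively closed, and $x(Z)\subset\mathcal M_j$. By continuity, $\psi$ is nondecreasing on the closure of any interval that misses $Z$.

Suppose $Z\neq\emptyset$. It is the countable union of the sets
$$Z_c=\{t\in Z\,;\ x(t)\text{ is an }(\varepsilon,c)\text{-point}\}.$$
By Baire's theorem there are $c$ and an open interval $I$ meeting $Z$ such that $Z_c$ is dense in $Z\cap I$. We may take $I$ as short as we wish. We shall prove that
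$$\psi(t_1)\le\psi(t_2)\qquad\text{for all }t_1<t_2\text{ in }Z\cap I.\tag{5}$$
Then $\psi$ is nondecreasing on $I$, which is a contradiction.

**2.** (A tangential trajectory). Let $I_1,I_2,\dots$ be the components of $[t_1,t_2]\setminus Z$, with lengths $l_1\ge l_2\ge\cdots$. Their endpoints lie in the closure of $Z_c$, so Lemma 2 provides a control $a_k$ for each $I_k$.

Let $\alpha$ be a control for the given arc. Define $(\hat x,\hat\eta,\hat\alpha)$ to be $(x,\eta,\alpha)$ on $Z$. On $I_k$, let $\hat x$ be the affine interpolant of $x$, let $\hat\eta$ be the mean of $\eta$, and let $\hat\alpha=a_k$. Then $\hat x$ is a Lipschitz curve in $\mathcal M_j$, and $\ell_j(\hat x,\hat\alpha)\le\hat\eta+2\varepsilon$. The defect $|\dot{\hat x}-f_j(\hat x,\hat\alpha)|$ vanishes a.e. on $Z$ and is at most $\min\{2\varepsilon,Cl_k^\theta\}$ on $I_k$.

For $s\le t$ in $Z\cap[t_1,t_2]$, let $\xi$ solve $\dot\xi=f_j(\xi,\hat\alpha)$ with $\xi(s)=x(s)$. If $I$ is short, $\xi$ stays in $\mathcal M_j\cap B$, and Gronwall's lemma gives
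$$\sup_{[s,t]}|\xi-\hat x|\le\min\{4\varepsilon(t-s),\ 2CR(s,t)\},\qquad R(s,t)\doteq\sum_{I_k\subset[s,t]}l_k^{1+\theta}.\tag{6}$$
For short $I$ we also have $\ell_j(\xi,\hat\alpha)\le\hat\eta+3\varepsilon$ and $\int_s^te^{-\beta\tau}(\hat\eta-\eta)\,d\tau\le\varepsilon(t-s)$. Applying (F1) to $\xi$ yields
$$\Phi_u(s)-\Phi_u(t)\le4\varepsilon(t-s)+|u(\xi(t))-u(x(t))|.\tag{7}$$

**3.** (Summing the errors). Under (L1), (5) follows from (6) and (7) with $s=t_1$, $t=t_2$.

Under (L2), these estimates give $\psi(s)-\psi(t)\le C'\omega(R(s,t))$. Remove $I_1,\dots,I_{n-1}$ from $[t_1,t_2]$. On the removed intervals $\psi$ is nondecreasing. There remain $n$ closed intervals, possibly degenerate, with endpoints in $Z$. By the concavity of $\omega$,
$$\psi(t_1)-\psi(t_2)\le C'n\,\omega\Big(\frac1n\sum_{k\ge n}l_k^{1+\theta}\Big).$$
If there are finitely many $I_k$, the right side vanishes once all of them are removed. Otherwise Lemma 3 applies. In both cases (5) follows.

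**4.** (Hypersurfaces). Assume (L3). Each of the two open half balls $B_\pm$ is connected and covered by disjoint open strata, so it lies in one stratum.

Fix $\varepsilon>0$. Let $x(s),x(t)\in\mathcal M_j$, with $H=t-s>0$ small in terms of $\varepsilon$. Let $E_0,E_+,E_-$ be the sets of times in $[s,t]$ spent in $\mathcal M_j,B_+,B_-$, and put $g=|E_+|+|E_-|$. We rearrange the arc into three pieces, each contained in one stratum.

Solve $\dot\xi=\mathbf 1_{E_0}f_j(\xi,\alpha)$ with $\xi(s)=x(s)$, and delete the idle times. This gives a trajectory in $\mathcal M_j$ of duration $|E_0|$. The curve $\tau\mapsto x(s)+\int_s^\tau\mathbf 1_{E_0}\dot x$ stays within $\Lambda g$ of $x(\tau)$. By Gronwall's lemma, the displacement of this first piece is $\int_{E_0}\dot x+O(Hg)$.

Next suppose that $E_\pm\ne\emptyset$; otherwise the corresponding piece is omitted. The mean velocity $y_\pm$ over $E_\pm$ lies in $T$, because $E_\pm$ consists of complete excursions. On an open stratum the sets $\widehat F_i$ are convex, by (H2). Hence there is a constant control which, at points of $B_\pm$ within $O(H)$ of $x(s)$, has velocity $y_\pm+O(H)$ and cost at most $\varepsilon$ above the mean of $\eta$ over $E_\pm$.

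Apply this control for a time $|E_\pm|$. Start from the projection on $T$ of the preceding endpoint, moved normally into $B_\pm$ by $C_1Hg$. If $C_1$ is a large constant and $H$ is small, this piece stays in $B_\pm$. Its displacement is $\int_{E_\pm}\dot x+O(Hg)$.

The pieces have total duration $H$, and they join $x(s)$ to $x(t)$ up to three jumps of size $O(Hg)$. For small $H$, their discounted cost exceeds that of the arc by at most $2\varepsilon H$. By (F1) and Hölder continuity,
$$\Phi_u(s)-\Phi_u(t)\le2\varepsilon H+C\sqrt{Hg}.$$

Now take nearby times $t_1<t_2$ at which the arc is on $\mathcal M_j$. Remove from $[t_1,t_2]$ finitely many excursions, so that the others have total length less than $\delta$. Summing the last estimate over the remaining intervals and using the Cauchy-Schwarz inequality, we get
$$\Phi_u(t_1)-\Phi_u(t_2)\le2\varepsilon(t_2-t_1)+C\sqrt{(t_2-t_1)\delta}.$$
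Let $\delta\to0$. It follows that $\Phi_u+2\varepsilon t$ is nondecreasing locally, hence globally. Since $\varepsilon$ is arbitrary, the proof is complete. □

### 3.2. Regularity of the lower solution.

Embedded submanifolds are locally closed, so the relation $\mathcal M_j\subset\overline{\mathcal M}_k$ is a partial order. We number the strata so that it implies $j\ge k$. Then the sets $\Omega_j\doteq\mathcal M_1\cup\dots\cup\mathcal M_j$ are open. Put $\Omega_0=\emptyset$.

**Theorem 1.** *Assume (H1), (H2). Let $u$ be a lower solution which satisfies (G) and is lower regular at every point of $\mathcal S$. Then $u\le V$.*

*Proof.* We show by induction on $j$ that $\Phi_u$ is nondecreasing along every arc in $\Omega_j$. This property is local in time. Near a time at which the arc is in $\Omega_{j-1}$, it is the inductive hypothesis. Near a time at which the arc is on $\mathcal M_j$, it follows from that hypothesis and Proposition 1.

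Thus every trajectory starting at $\bar x$ satisfies
$$u(\bar x)\le e^{-\beta t}u(x(t))+\int_0^te^{-\beta\tau}\ell(x,\alpha)\,d\tau .$$
Let $t\to\infty$ and use (G). □

### 3.3. Regularity of the upper solution.

If $u$ is only continuous, $\Phi_u$ need not be monotone along every arc. We construct instead one arc that suits both functions.

**Theorem 2.** *Assume (H1), (H2). Let $u$ be a lower solution satisfying (G), and let $v\ge0$ be an upper solution. Suppose that at each point of $\mathcal S$ either $u$ is lower regular or $v$ is upper regular. Then $u\le v$.*

*Proof.* Consider the following property of a point $\bar x$.

**(P)** For every $\varepsilon>0$ there are $h\in\,]0,\varepsilon[$ and an arc starting at $\bar x$ with $\Phi_v(h)\le v(\bar x)+\varepsilon h$ and $\Phi_u(h)\ge u(\bar x)-\varepsilon h$.

**1.** (Viability). Suppose that (P) holds throughout an open set $\Omega$. We claim that from each point of $\Omega$ there starts an arc such that
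$$\Phi_v(t)\le\Phi_v(0),\qquad\Phi_u(t)\ge\Phi_u(0)\tag{8}$$
for as long as it remains in $\Omega$. Consider the locally compact set
$$S=\{(x,z,w)\,;\ x\in\Omega,\ z\ge v(x),\ w\le u(x)\}$$
and the inclusion
$$(\dot x,\dot z,\dot w)\in\{(y,\ \beta z-\eta,\ \beta w-\eta)\,;\ (y,\eta)\in\Gamma(x)\}.$$
Its right side is upper semicontinuous, with compact convex values. By (P), from any point of $S$ there are solutions whose distance from $S$ at some times $h_n\to0$ is $o(h_n)$. A limit of their difference quotients belongs both to the right side and to the contingent cone of $S$.

By the viability theorem [1, Chapter 4], this tangency condition yields a local solution in $S$ from every point of $S$. A maximal one exists until $x$ reaches $\partial\Omega$, or for all times. Starting from $(x,v(x),u(x))$, we obtain (8).

**2.** (An arc with good excursions). We prove (P) on $\Omega_j$ by induction. Assume it on $\Omega_{j-1}$ and let $\bar x\in\mathcal M_j$. With the notation of Section 3.1, choose $t_0>0$ so that all arcs from $\bar x$ stay in $B'\subset\Omega_j$ up to time $t_0$.

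Build an arc on $[0,t_0]$ in $n$ equal steps. If a step begins at distance greater than $\Lambda t_0/n$ from $\mathcal M_j$, use Step 1 with $\Omega=\Omega_{j-1}$. Otherwise use (F2). Then let $n\to\infty$ along a subsequence. Along the limit arc $\Phi_v$ is nonincreasing. Moreover $\Phi_u$ is nondecreasing on every interval during which $x(t)\notin\mathcal M_j$, because on its compact subintervals only the first rule is used when $n$ is large.

**3.** (The inductive step). If Proposition 1 applies at $\bar x$, this arc proves (P). It also does so, by continuity, if $x(t)\notin\mathcal M_j$ for all small $t>0$.

In the remaining case $v$ is upper regular at $\bar x$, and $x(h)\in\mathcal M_j$ for arbitrarily small $h>0$. Fix $\varepsilon>0$ and apply Lemma 2 on $[0,h]$ with $x_0=\bar x$, taking $\theta=0$ under (U1). The trajectory $\xi$ from $\bar x$ with the resulting constant control $a$ stays in $\mathcal M_j$. For small $h$ it satisfies
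$$|\xi(h)-x(h)|\le\min\{2\varepsilon h,\ Ch^{1+\theta}\},\qquad\int_0^he^{-\beta t}\ell_j(\xi,a)\,dt\le\int_0^he^{-\beta t}\eta\,dt+3\varepsilon h.$$
Either of (U1), (U2) gives $v(\xi(h))\le v(x(h))+\kappa\varepsilon h$ for small $h$, with $\kappa$ independent of $\varepsilon$. Along $\xi$ we therefore have $\Phi_v(h)\le v(\bar x)+(\kappa+3)\varepsilon h$. By (F1) we also have $\Phi_u(h)\ge u(\bar x)$. This proves (P).

**4.** (Conclusion). Step 1 now applies with $\Omega=\mathbb R^N$. From (8), $v\ge0$ and (G),
$$u(\bar x)-v(\bar x)\le e^{-\beta t}(u-v)(x(t))\le e^{-\beta t}u(x(t))\to0.\qquad\square$$

Combining Theorems 1 and 2 with (F2) and (F3), we obtain uniqueness.

**Corollary 1.** *Assume (H1), (H2), and let $u\ge0$ be a solution of (2) satisfying (G). Then $u=V$ in each of the following cases.*

(a) *$u$ is lower regular at every point of $\mathcal S$.*

(b) *$V$ is finite, continuous, and upper regular at every point of $\mathcal S$.*

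## 4. Sharpness of the regularity assumptions.

### 4.1. Two solutions for a flat interface.

Call a trajectory *simple* if every bounded time interval splits into finitely many subintervals, in the interior of each of which the trajectory stays in one stratum. Let $U$ be the infimum of the cost over simple trajectories.

**Theorem 3.** *Let $\beta>0$ and $0<\gamma<1/2$, and let $\omega$ be a modulus with $\int_0^1dh/\omega(h^2)<\infty$. There is a problem on $\mathbb R^3$, stratified by a plane $\mathcal M$ and its complement, with the following properties.*

(i) *(H1) and (H2) hold, the data are bounded and Lipschitz on each stratum, and the velocity sets are polytopes. Every point has contact of order $1$.*

(ii) *$U$ and $V$ are bounded non-negative solutions of (2). Both are $\gamma$-Hölder on $\mathbb R^3$ and have modulus $C\omega$ on $\mathcal M$, for some constant $C$.*

(iii) *$V(0)<U(0)$.*

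*Proof.* Choose $\nu\in\,]0,1/5]$ so small that
$$p\doteq\frac{1+\nu}{1-2\nu}\in\,]1,2]\qquad\text{satisfies}\qquad 1+p^2\le1/\gamma .$$
Then also $2+\nu\le1/\gamma$. A large integer $n_0$ will be fixed at the end. The positive constants $c,C$ do not depend on it.

**1.** (A Cantor set). Normalize $\omega(1)=1$ and choose $h_n\in\,]0,1]$ with $\omega(h_n^2)=2^{-n}$ and $h_0=1$. For $0<h\le1$ we have $\sum_{n:\,h\le h_n}2^n\le2/\omega(h^2)$. Integration gives $\sum2^nh_n<\infty$. Put
$$\lambda_n=\sum_{i\ge0}2^{-\nu|n-i|/2}\,2^ih_i,\qquad\delta_n=\Big(\frac{2^{-n}\lambda_n}{2\sup_i\lambda_i}\Big)^2 .$$
The sequence $\lambda_n$ is summable and dominates $2^nh_n$, and its consecutive ratios lie in $[2^{-\nu/2},2^{\nu/2}]$. Hence
$$\delta_n\le4^{-n-1},\qquad2^{-2-\nu}\le\frac{\delta_{n+1}}{\delta_n}\le\frac13,\qquad\omega(\delta_n)\ge c2^{-n},\qquad\sum_n2^n\sqrt{\delta_n}<\infty.\tag{9}$$
Let $\mathcal K_0=[0,\delta_0]$. Obtain $\mathcal K_{n+1}$ by keeping, in each interval of $\mathcal K_n$, the two end subintervals of length $\delta_{n+1}$. The set $\mathcal K=\bigcap\mathcal K_n$ has measure zero. Write $d(y)=d(y,\mathcal K)$.

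**2.** (The system). We use coordinates $(y,s,z)$, with $\mathcal M=\{z=0\}$. Let $\Sigma=\{0\}\cup\{2^{-n};\,n\ge0\}$ and define
$$m(s)=\min\{1,|s|\},\qquad q(s)=\min\{1,\ d(s,\Sigma)+s^2\},\qquad k(y,s)=\max\{q(s)-d(y),\ q(s)^p\}.$$
Then $q$ is $3$-Lipschitz, $m^2\le q\le2m$ and $q^p\le k\le q$.

Let $\rho$ be the even continuous function with $\rho(2^{-n})=\kappa2^n\delta_n$ which is affine between these points and constant on $[1,\infty[$. By (9) it is Lipschitz and nondecreasing in $|s|$, and we can fix $\kappa\ge1$ so that $\rho\ge2m^{1+\nu}$. The dynamics and costs are
$$\begin{aligned}\text{off }\mathcal M:&\quad(\dot y,\dot s,\dot z)=(a\,m,\ 1,\ a\,k+b\,k^p),&&a\in[0,1],\ |b|\le1,&&\ell=1,\\ \text{on }\mathcal M:&\quad(\dot y,\dot s,\dot z)=(a\,\rho,\ b,\ 0),&&|a|\le1,\ |b|\le1,&&\ell=\chi(y).\end{aligned}$$
Here $\chi$ is Lipschitz with values in $[0,1]$. It equals $1$ for $y\le\delta_{n_0+1}$ and $0$ for $y\ge\delta_{n_0}$.

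To check (H2), consider a velocity of the first kind with $\dot z=0$. If $s\ne0$, then $k>0$ and $a\le k^{p-1}$, so that $0\le\dot y\le2m^p\le\rho$. If $s=0$, then $\dot y=0$. In both cases this velocity is available on $\mathcal M$ at no greater cost. By (1), (H2) follows, and Lemma 1 completes (i).

We take $\beta$ equal to a Lipschitz constant $L$ of the dynamics. Any other $\beta$ is obtained by multiplying velocities and costs by $\beta/L$.

**3.** (Regularity). Let $W$ be $U$ or $V$. Then $0\le W\le1/\beta$, and $W$ satisfies the dynamic programming principle for its class of trajectories. In particular, $W(x)\le t+W(x')$ if a simple trajectory leads from $x$ to $x'$ in time $t$.

Take two points of $\mathcal M$ at distance $r\in\,]\delta_{n+1},\delta_n]$. To join them, move $s$ until $|s|\ge2^{-n}$, adjust $y$, and then adjust $s$. By (9) this takes a time at most $4\cdot2^{-n}\le C\min\{\omega(r),r^\gamma\}$. As $W$ is bounded, both estimates in (ii) hold on $\mathcal M$.

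Every interval of length $t\le1$ contains an open subinterval of length $t/8$ which misses $\Sigma$. So the integral of $q^{p^2}$ over it is at least $ct^{1+p^2}$. With $a=0$ and $b=\pm1$ we have $|\dot z|\ge q^{p^2}$. Combining this with a motion of $s$ inside $\mathcal M$, we can join $(y,s,z)$ and $(y,s,0)$, in either order, in time $C|z|^\gamma$ when $|z|$ is small. Thus $|W(x)-W(x')|\le C|x-x'|^\gamma$ whenever one of the two points is on $\mathcal M$.

If neither is, apply from $x$ an $\varepsilon$-optimal control for $x'$, until the first time $t$ at which one of the two trajectories meets $\mathcal M$. The running costs agree up to that time, so
$$W(x)-W(x')\le\varepsilon+Ce^{-\beta t}\big(e^{Lt}|x-x'|\big)^\gamma\le\varepsilon+C|x-x'|^\gamma .$$
If there is no such time, then $W(x)\le1/\beta\le W(x')+\varepsilon$. Hence $W$ is $\gamma$-Hölder.

**4.** (Both functions are solutions). A constant control keeps the state in its stratum for a short time. Dynamic programming therefore shows that $W$ is a lower solution.

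Suppose that $W-\varphi$ has a local minimum at $x$. An $h^2$-optimal trajectory from $x$ satisfies
$$W(x)+h^2\ge\int_0^he^{-\beta t}\ell\,dt+e^{-\beta h}W(x(h)).$$
As $h\to0$ along a sequence, the mean of $(\dot x,\ell)$ over $[0,h]$ converges to some $(\zeta,\eta)\in G(x)$. We obtain $\beta W(x)-\zeta\cdot D\varphi(x)-\eta\ge0$. This proves (ii).

**5.** (A fast trajectory). Up to endpoints, a gap of $\mathcal K$ of length $\delta$ is the union of intervals $J$ of lengths $r=2^{-i}\delta$, two for each $i\ge2$, with $r\le d\le2r$ on $J$. We consider only the gaps in $[0,\delta_{n_0}]$, so $r$ is small. We claim that $(\min J,0,0)$ can be steered to $(\max J,0,0)$ in time at most $65\sqrt r$.

Choose $\sigma\in\Sigma$ with $\sqrt r/4<\sigma\le\sqrt r/2$. For $s=\sigma+\xi$ with $0\le\xi\le4r$ we have $\xi\le q(s)\le\xi+r/2$. Hence, for $y\in J$,
$$k\le r^p\quad\text{if }0\le\xi\le r/2,\qquad\qquad k\ge r\quad\text{if }3r\le\xi\le4r.$$
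Starting on $\mathcal M$ at $s=\sigma$, perform the following cycle.

- For a time $r/2$, use $b=0$ and the constant $a\in\,]0,1]$ which increases $y$ by exactly $\sigma r/2$. The height $z$ reaches at most $r^{p+1}/2$.
- Use $a=0$, $b=-1$ until $z=0$. This happens before $\xi=4r$.
- Return to $s=\sigma$ inside $\mathcal M$, keeping $y$ fixed.

A cycle lasts at most $8r$, and $2/\sigma$ cycles cross $J$. Including the motion from $s=0$ to $s=\sigma$ and back, the time is at most $2\sigma+16r/\sigma\le65\sqrt r$, as claimed.

A gap of length $\delta$ therefore requires a time at most $C\sqrt\delta$. For each $n\ge n_0$, the interval $[0,\delta_{n_0}]$ contains $2^{n-n_0}$ gaps of generation $n$, each shorter than $\delta_n$. The total time is thus
$$t^*\le C\,2^{-n_0}\sum_{n\ge n_0}2^n\sqrt{\delta_n}.\tag{10}$$

Arrange these motions in the order of the intervals $J$. Their time intervals fill $[0,t^*]$ up to a null set. Each has zero net change in $s$ and $z$, and $\mathcal K$ has measure zero. Integrating their velocities therefore gives a trajectory from $0$ to $(\delta_{n_0},0,0)$, where one can rest at no cost. Hence $V(0)\le(1-e^{-\beta t^*})/\beta$.

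**6.** (Simple trajectories are slow). Let $\phi_n(y)=(2^n\delta_n)^{-1}\,\big|\mathcal K_n\cap\,]-\infty,y]\big|$. Then $|\phi_n-\phi_{n+1}|\le2^{-n}$, and $\phi_n$ converges to a nondecreasing function $\phi$ with $\phi(\delta_n)=2^{-n}$.

Define $P(y,s)$ by setting $P(y,\pm2^{-n})=\phi_n(y)$ and interpolating affinely in $s$. Put $P(y,0)=\phi(y)$, and $P(y,s)=\phi_0(y)$ for $|s|\ge1$. This function is continuous, and $2$-Lipschitz in $s$. For $s\ne0$, (9) shows that $P(\cdot,s)$ has Lipschitz constant at most $C/\rho(s)$.

Moreover $P(\cdot,s)$ is locally constant where $d(y)>q(s)/2$. Indeed, if $|s|\ge2^{-n-1}$, then on $\mathcal K_n$ we have $d\le\delta_n/2\le q(s)/2$.

We claim that, along a simple trajectory starting at $0$,
$$P(y(t),s(t))\le Ct\qquad\text{whenever }z(t)=0.\tag{11}$$
Up to such a time, the trajectory consists of finitely many pieces in $\mathcal M$ and finitely many excursions with endpoints on $\mathcal M$. On a piece in $\mathcal M$ we have $|\dot y|\le\rho(s)$. So $P(y,\max\{|s|,\varepsilon\})$ grows at rate at most $C$, and we let $\varepsilon\to0$.

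Consider an excursion of duration $\tau$. Let $Q\le1$ be the maximum of $q$ along it, and let $E$ be the set of times at which $d(y)\le q/2$. On $E$ we have $k\ge q/2$. Since $\int\dot z\,dt=0$,
$$\int_Ea\,q\,dt\le2\int a\,k\,dt\le2\int k^p\,dt\le2\tau Q^p.\tag{12}$$
The coordinate $s$ vanishes at most once on the excursion, and $m/\rho\le q^{-\nu}$. Hence $P$ increases by at most $2\tau+C\int_Ea\,q^{-\nu}dt$. It remains to bound the last integral by $C\tau$.

If $q\ge Q/2$ throughout, this follows from (12), because $p\ge1+\nu$. Otherwise $Q\le6\tau$, since $q$ is $3$-Lipschitz and $\dot s=1$. Put $r=Q^{p/(1+\nu)}$, so that $r^{1-2\nu}=Q$. Separating the times with $q\ge r$ from those with $q<r$, we find
$$\int_Ea\,q^{-\nu}dt\le2\tau Q^pr^{-1-\nu}+r^{1-2\nu}\int_{-1}^1q(s)^{\nu-1}ds\le2\tau+CQ\le C\tau .$$
Here we used $\int_{-1}^1d(s,\Sigma)^{\nu-1}ds\le C\sum_n2^{-n\nu}<\infty$. This proves (11).

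**7.** (Conclusion). The running cost equals $1$ unless $z=0$ and $y>\delta_{n_0+1}$. If a simple trajectory from $0$ is at such a point at time $t$, then $|s|\le t$, and (11) gives
$$2^{-n_0-1}\le\phi(y)\le P(y,s)+2|s|\le Ct.$$
Hence $U(0)\ge(1-e^{-\beta c2^{-n_0}})/\beta$. By (9) and (10), $t^*<c2^{-n_0}$ when $n_0$ is large. This proves (iii). □

### 4.2. Contact of lower order.

**Theorem 4.** *Let $\beta>0$, $0<\theta<1$ and $0<\gamma<1/(1+\theta)$. There is a problem on $\mathbb R^4$, with strata having infinitely many components, which satisfies (H1), (H2), has Lipschitz costs, has contact of order $\theta$ everywhere, and admits a bounded $\gamma$-Hölder lower solution $u$ with $u(0)>V(0)$. On each stratum, $u$ is locally Lipschitz outside a (possibly empty) submanifold of smaller dimension.*

*Proof.* **1.** (The strata). Let $\mathcal K\subset[0,1]$ be the symmetric Cantor set of ratio $2^{-1/\gamma}$. Its Cantor function $\phi$, extended by $0$ and $1$, is $\gamma$-Hölder. If $J_k$ are its gaps, the numbers $h_k=|J_k|^{1/(1+\theta)}$ are summable, because $\gamma(1+\theta)<1$.

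In coordinates $(y,z_1,z_2,w)$, let $\mathcal M=\{z_1=z_2=0\}$, and consider the disjoint triangular prisms
$$Q_k=\overline J_k\times\{|z_2|\le z_1\le h_k\}\times\{0\}.$$
To obtain the frontier condition we add further prisms. Choose disjoint closed balls $B(p_i,2r_i)\subset\{z_1<0,\ w\ne0\}$, with $r_i\le1/8$ and $r_i\to0$, whose centers have exactly $\mathcal M$ as their set of cluster points. Place a small homothetic copy of $Q_1$ in each $B(p_i,r_i)$.

A prism has $21$ relatively open faces, counting its relative interior. For each of these $21$ types, the union of all faces of that type not contained in $\mathcal M$ is a stratum. The two other strata are $\mathcal M$ and the remaining dense open set. The prisms accumulate only on $\mathcal M$, so all strata are embedded submanifolds. The closure of a face stratum is the union of itself, $\mathcal M$, and the strata of its subfaces. Hence the frontier condition holds.

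**2.** (The system). Put $g(x)=\min\{1,(z_1-|z_2|)_+\}$ and
$$E(x)=\big\{(a,b_1,b_2,0)\,;\ \ 0\le a\le1,\ \ |b_1|\le1,\ \ a^{1/\theta}-g(x)\le b_2\le1\big\}.$$
These sets are convex, contain $0$, and depend continuously on $x$. The velocity set is $\{0\}$ on the open stratum and $E(x)\cap T_x$ on all the others. The cost is $\ell(x)=\beta\min\{1,4(1-y)_+\}$ everywhere.

On $\mathcal M$, and on the faces not parallel to the $z_2$-axis, we have $g=0$, so the velocity set is constant. On the other faces it is parametrized by $b_2=\lambda+(1-\lambda)(a^{1/\theta}-g(x))$ with $\lambda\in[0,1]$, where $a$ or $b_1$ is set to zero as required. Thus (H1) holds.

Every point outside the open stratum is in the closure of the three dimensional stratum. There $G(x)=E(x)\times[\ell(x),\infty[$, which gives (H2).

We check the order of contact. On $\mathcal M$, on the edges parallel to the $y$-axis, and at the vertices, the only tangent velocity is $0$. The inequality $a\le b_2^\theta$ then gives order $\theta$. On any other face, we make an element of $E(x)$ tangent by replacing, where needed, $a$ by $0$ and $b_1$ by $0$ or $\pm b_2$. The result is in $E(x)$, and the change is at most a constant times the distance to $T_x$.

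**3.** (A trajectory). One can cross $J_k$ in time $3h_k$. First move up one triangular face of $Q_k$ with velocity $(0,1,0,0)$. Then follow the top face with velocity $(h_k^\theta,0,0,0)$, and move down the other triangular face. Arranging these motions as in Step 5 of the previous proof, we go from $0$ to $(1,0,0,0)$ in a finite time $t^*$, and rest there. Hence $V(0)\le1-e^{-\beta t^*}<1$.

**4.** (A lower solution). Let
$$u_0(x)=\int_0^1\big(1-2\phi(y+r|w|)\big)_+\,dr.$$
This function is $\gamma$-Hölder, takes values in $[0,1]$, and vanishes for $y\ge1/2$. It is constant on each $Q_k$, and locally Lipschitz on $\{w\ne0\}$.

Let $\Pi$ be the identity outside the balls $B(p_i,2r_i)$. Inside each ball let it act radially, sending the radius $r$ to $2(r-r_i)_+$. Then $\Pi$ is $2$-Lipschitz and moves points by at most $1/8$.

The function $u=u_0\circ\Pi$ is $\gamma$-Hölder, locally Lipschitz on $\{w\ne0\}$, and constant on every prism. So it has the stated regularity. It vanishes for $y\ge3/4$, whence $\beta u\le\ell$. On each stratum, either $u$ is locally constant or the only velocity is $0$. Therefore $u$ is a lower solution, and $u(0)=1>V(0)$. □

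**Remark 1.** For a single closed $\mathcal C^2$ hypersurface, Corollary 1(a) with (L3) gives uniqueness among bounded non-negative $1/2$-Hölder solutions under (H1), (H2) alone. By Theorem 3, no smaller exponent does so in general. Theorem 4 with $\gamma=1/2$ shows that the inequality $u\le V$ at this exponent does not extend to all stratifications. We do not know whether it extends to locally flat stratifications of higher codimension when contact of order one fails.

## REFERENCES

[1] J. P. Aubin and A. Cellina, "Differential Inclusions," Springer-Verlag, 1984.

[2] M. Bardi and I. Capuzzo-Dolcetta, "Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations," Birkhäuser, 1997.

[3] G. Barles, A. Briani and E. Chasseigne, *A Bellman approach for two-domains optimal control problems in $\mathbb R^N$*, ESAIM Control Optim. Calc. Var., **19** (2013), 710–739.

[4] G. Barles, A. Briani and E. Chasseigne, *A Bellman approach for regional optimal control problems in $\mathbb R^N$*, SIAM J. Control Optim., **52** (2014), 1712–1744.

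[5] G. Barles and E. Chasseigne, *(Almost) everything you always wanted to know about deterministic control problems in stratified domains*, Netw. Heterog. Media, **10** (2015), 809–836.

[6] G. Barles and E. Chasseigne, "On Modern Approaches of Hamilton-Jacobi Equations and Control Problems with Discontinuities," Birkhäuser, 2024.

[7] A. S. Besicovitch and S. J. Taylor, *On the complementary intervals of a linear closed set of zero Lebesgue measure*, J. London Math. Soc., **29** (1954), 449–459.

[8] A. Bressan and Y. Hong, *Optimal control problems on stratified domains*, Netw. Heterog. Media, **2** (2007), 313–331.

[9] R. J. DiPerna and P. L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., **98** (1989), 511–547.

[10] D. Ghilli, Z. Rao and H. Zidani, *Junction conditions for finite horizon optimal control problems on multi-domains with continuous and discontinuous solutions*, ESAIM Control Optim. Calc. Var., **25** (2019), no. 79.

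[11] C. Hermosilla and H. Zidani, *Infinite horizon problems on stratifiable state-constraints sets*, J. Differential Equations, **258** (2015), 1430–1460.

[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49** (1952), 263–265.

[13] O. Jerhaoui and H. Zidani, *A general comparison principle for Hamilton Jacobi Bellman equations on stratified domains*, ESAIM Control Optim. Calc. Var., **29** (2023), no. 9.

[14] Z. Rao, A. Siconolfi and H. Zidani, *Transmission conditions on interfaces for Hamilton-Jacobi-Bellman equations*, J. Differential Equations, **257** (2014), 3978–4014.

[15] R. T. Rockafellar, "Convex Analysis," Princeton University Press, 1970.
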